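# A Short Proof of the Relative Risk Expansion for Smooth Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Bach, Bouchard and Jordan gave a four-term formula for the change in expected risk caused by a smooth regularizer of strength $1/n$. We derive it from a deterministic identity that holds sample by sample. The main step is to expand the population and empirical gradients, each about its own zero, and subtract. No random matrix is inverted, and the risk is expanded only to second order. The proof covers misspecified models and data-dependent regularizers. It also gives an explicit error bound, which supplies the regularity conditions that the original statement leaves implicit.

## 1 Introduction

In a smooth parametric problem with $n$ observations, empirical risk minimization has excess risk of order $n^{-1}$. A regularizer of strength $n^{-1}$ leaves this leading term unchanged, so regularizers must be compared at order $n^{-2}$. Liang, Bach, Bouchard and Jordan [8, Theorem 2] computed the coefficient at that order and used it to choose regularization parameters.

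Their derivation expands the regularized estimator about the population optimum and inserts the result into a cubic expansion of the risk. Six families of cross terms survive, and four of them must be reassembled into a multiple of the bias of the unregularized estimator.

In this paper, we avoid that calculation. Stationarity determines the step from the unregularized to the regularized estimator, multiplied by the empirical Hessian. The key observation is that the gradient of the risk factors through the same Hessian, up to a small correction whose mean is the bias. The product of gradient and step can then be read off directly. Section 2 states the theorem, Section 3 examines its hypotheses on examples, and Appendix A contains the proof.

## 2 General theory

### 2.1 Notation

We follow the notation of [8]. Dots denote derivatives in $\theta$, and a derivative written without an argument is evaluated at the population optimum $\theta_\infty$. We write $v^\otimes=vv^\top$ and $T[A]_i=\sum_{j,k}T_{ijk}A_{jk}$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and $\|W\|_2=(\mathbb E W^2)^{1/2}$. Estimators and suprema are assumed measurable.

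### 2.2 Setup

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z\sim p^*$, and let $\ell(z;\theta)$ be a loss on a parameter set $\Theta\subseteq\mathbb R^d$ (in [8], $\Theta=\mathbb R^d$). Put

$$\mathcal L(\theta)=\mathbb E\,\ell(Z;\theta),\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\ell(Z_i;\theta),$$

and suppose $\mathcal L$ is minimized at an interior point $\theta_\infty$. The regularizer $R_n(\lambda,\theta)$ may depend on the data. Its parameter $\lambda$ is fixed throughout, so we write $R_n(\theta)$. Let $\hat\theta_n^0$ minimize $L_n$ and let $\hat\theta_n^\lambda$ minimize $L_n+R_n$. The *risk difference* and the *relative risk* are

$$D_n=\mathcal L(\hat\theta_n^\lambda)-\mathcal L(\hat\theta_n^0),\qquad \mathbb L_n=\mathbb E D_n .$$

The following are the working assumptions of [8, Section 2.2 and Appendix A]. We make explicit the continuity and local uniformity used to control Taylor remainders.

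**Assumption 1 (Loss).** *The support $\mathcal Z$ of $p^*$ is compact. For $\theta$ near $\theta_\infty$, the loss and its first three derivatives are jointly continuous in $(z,\theta)$. Moreover, $\ddot{\mathcal L}\succ0$.*

Fix a compact convex neighborhood $N$ of $\theta_\infty$, inside both this region and the interior of $\Theta$. By uniform continuity we can take it so small that

$$\ddot\ell(z;\theta)\succeq\ddot\ell(z;\theta_\infty)-\tfrac14\ddot{\mathcal L}\qquad\text{on }\mathcal Z\times N. \tag{1}$$

**Assumption 2 (Regularizer).** *The function $R_n$ is three times differentiable on $N$, and there are constants $\dot{\mathcal R},\ddot{\mathcal R},\mathcal I_{\ell r}$ such that*

$$\begin{aligned}
S_n&:=n\sup_{\theta\in N}\max\{|\dot R_n(\theta)|,|\ddot R_n(\theta)|,|\dddot R_n(\theta)|\}=O_p(1),\\
\Gamma_n&:=|n\dot R_n-\dot{\mathcal R}|+|n\ddot R_n-\ddot{\mathcal R}|\xrightarrow{P}0,\\
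\kappa_n&:=\big|n^2\,\mathbb E[\dot L_n\dot R_n^\top]-\mathcal I_{\ell r}\big|\to0 .
\end{aligned}$$

**Assumption 3 (Consistency).** *The event $F_n$ that at least one of the two estimators lies outside $N$ has probability tending to zero.*

We assume neither convexity nor a well-specified model.

### 2.3 Expansion of the relative risk

Let $\mathcal I_{\ell\ell}=\mathbb E[\dot\ell^{\,\otimes}]$ and

$$\mathcal B=\ddot{\mathcal L}^{-1}\Big(\mathbb E[\ddot\ell\,\ddot{\mathcal L}^{-1}\dot\ell]-\tfrac12\dddot{\mathcal L}[\ddot{\mathcal L}^{-1}\mathcal I_{\ell\ell}\ddot{\mathcal L}^{-1}]\Big).$$

We will show that $\mathcal B$ is the asymptotic bias of $\hat\theta_n^0$. The coefficient found in [8] is

$$\mathbb L=\tfrac12\operatorname{tr}\{\dot{\mathcal R}^\otimes\ddot{\mathcal L}^{-1}\}-\operatorname{tr}\{\mathcal I_{\ell\ell}\ddot{\mathcal L}^{-1}\ddot{\mathcal R}\ddot{\mathcal L}^{-1}\}-2\mathcal B^\top\dot{\mathcal R}+\operatorname{tr}\{\mathcal I_{\ell r}\ddot{\mathcal L}^{-1}\}. \tag{2}$$

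The result is stated there as $\mathbb L_n=\mathbb L\,n^{-2}+O_p(n^{-5/2})$. Since $\mathbb L_n$ is not random, this has two readings: a stochastic expansion of $D_n$ whose main part has the stated mean, or an expansion of the expectation itself. We prove both.

For the first reading, the main part is

$$\tilde D_n=\frac1{2n^2}\dot{\mathcal R}^\top\ddot{\mathcal L}^{-1}\dot{\mathcal R}-\frac1nU_n^\top\ddot{\mathcal R}U_n-\frac2nQ_n^\top\dot{\mathcal R}+U_n^\top\dot R_n, \tag{3}$$

where

$$U_n=\ddot{\mathcal L}^{-1}\dot L_n,\qquad Q_n=\ddot{\mathcal L}^{-1}\big((\ddot L_n-\ddot{\mathcal L})U_n-\tfrac12\dddot{\mathcal L}[U_n^\otimes]\big).$$

The error involves $\Gamma_n$, $\kappa_n$ and two further quantities. Let $\omega(r)$ be the supremum of $|\dddot\ell(z;\theta)-\dddot\ell(z;\theta')|$ over $z\in\mathcal Z$ and $\theta,\theta'\in N$ with $|\theta-\theta'|\le r$. Define

$$\sigma_n=n^{-1/2}+\omega(n^{-1/2}),\qquad \tau_n=\mathbb E\big[(1+|\hat\theta_n^0-\theta_\infty|+|D_n|)\,\mathbf 1_{F_n}\big].$$

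The first tends to zero by Assumption 1. The second measures the contribution of samples on which an estimator leaves $N$.

**Theorem 1 (Relative risk).** *Let Assumptions 1–3 hold.*

*(a) In probability:*

$$D_n=\tilde D_n+O_p\big(n^{-2}(\sigma_n+\Gamma_n)\big),\qquad \mathbb E\tilde D_n=\mathbb L\,n^{-2}+O(n^{-2}\kappa_n).$$

*(b) In expectation: if also $\mathbb E S_n^{5/2}=O(1)$ and $\tau_n=o(n^{-2})$, then $\|\Gamma_n\|_2\to0$, $\;n\,\mathbb E[\hat\theta_n^0-\theta_\infty]\to\mathcal B$, and*

$$\mathbb L_n=\mathbb L\,n^{-2}+O\big(n^{-2}(\sigma_n+\|\Gamma_n\|_2+\kappa_n)+\tau_n\big). \tag{4}$$

*In particular, all remainders are of smaller order than $n^{-2}$. If $\dddot\ell$ is uniformly Lipschitz in $\theta$ and $\kappa_n=O(n^{-1/2})$, then the remainders in (a) are $O_p(n^{-5/2})$ whenever $\Gamma_n=O_p(n^{-1/2})$, and (b) gives*

$$\mathbb L_n=\mathbb L\,n^{-2}+O(n^{-5/2}) \tag{5}$$

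*whenever $\|\Gamma_n\|_2=O(n^{-1/2})$ and $\tau_n=O(n^{-5/2})$.*

The proof is in Appendix A. Under (b), the constants $\dot{\mathcal R}$, $\ddot{\mathcal R}$ and $\mathcal B$ are the limits of expectations by which [8] defines them.

The statement in [8] lists no rate or integrability conditions, but (5) is false without conditions of this kind. Section 3.2 shows that none of the four error terms in (4) can be omitted.

The idea of the proof is easiest to see in coordinates where $\theta_\infty=0$ and $\ddot{\mathcal L}=I$. Write $a=\hat\theta_n^0$, $\Delta=\hat\theta_n^\lambda-a$ and $A=\ddot L_n(a)$.

- *The step* satisfies $A\Delta\approx-\dot R_n(a)$, by stationarity.
- *The gradient of the risk* satisfies $\dot{\mathcal L}(a)\approx Aa+w$, where $w=a+\dot L_n$ has order $n^{-1}$ and the same mean as $a$.
- *Their product* is therefore approximately $-a^\top\dot R_n(a)-w^\top\dot R_n$. Each summand contains the bias once, which explains the factor 2 in (2).

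## 3 Some applications and limits of the theory

### 3.1 Fixed and empirical regularizers

**Setup** Let $R_n(\theta)=\lambda n^{-2}\sum_{i=1}^n r(Z_i;\theta)$, where $r$ and its first three derivatives are jointly continuous. This form includes fixed penalties $\lambda r(\theta)/n$ and the generative regularizer of [8].

**Asymptotic analysis** Here $S_n$ is bounded. Independence gives $\|\Gamma_n\|_2=O(n^{-1/2})$ and $\kappa_n=0$, with

$$\dot{\mathcal R}=\lambda\,\mathbb E\dot r,\qquad\ddot{\mathcal R}=\lambda\,\mathbb E\ddot r,\qquad\mathcal I_{\ell r}=\lambda\,\mathbb E[\dot\ell\,\dot r^\top].$$

If $\dddot\ell$ is Lipschitz and the estimators are consistent, part (a) therefore holds with remainder $O_p(n^{-5/2})$. To obtain (5), it remains to bound $\tau_n$. The following criterion applies to any regularizer.

**Proposition 1 (Tail bound).** *Let Assumption 1 hold, and suppose both estimators always lie in a compact set $K$ with $N\subseteq K\subseteq\Theta$. Suppose $\ell$ is continuous on $\mathcal Z\times K$, the only minimizer of $\mathcal L$ in $K$ is $\theta_\infty$, and $\mathbb E\sup_K|nR_n|^{5/2}=O(1)$. Then $\tau_n=O(n^{-5/2})$.*

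The proof is in Appendix B.

### 3.2 Why the error terms are needed

Each example below satisfies the hypotheses printed in [8, Theorem 2]. In the first two, $Z$ is uniform on $\{-1,1\}$, $\bar Z$ is the sample mean, and $\ell(z;\theta)=\psi(\theta)-z\theta$, so that $\mathcal L=\psi$.

**Convergence of the regularizer** Take $\psi(\theta)=\theta^2/2$ and $R_n(\theta)=c_n\theta/n$. The estimators are $\bar Z$ and $\bar Z-c_n/n$, so

$$n^2\mathbb L_n=\tfrac12\mathbb E c_n^2-n\,\mathbb E[c_n\bar Z].$$

Both $c_n=1+n^{-1/4}$ and $c_n=-n^{-1/4}\bar Z$ give $n^2\mathbb L_n-\mathbb L\sim n^{-1/4}$. In (4), only $\|\Gamma_n\|_2$ accounts for the first error and only $\kappa_n$ for the second.

**Smoothness of the loss** Fix $0<\alpha<1$. Let $\phi$ be a $C^2$ diffeomorphism of $\mathbb R$ with $\phi(0)=0$ and $\phi'(x)=1+\frac18x|x|^\alpha$ on $[-2,2]$. Take $\psi'=\phi^{-1}$ and $R_n(\theta)=\theta/n$. Then $\psi$ is $C^3$, $\theta_\infty=0$, $\ddot{\mathcal L}=1$, $\mathcal B=0$ and $\mathbb L=\frac12$.

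The estimators are $\phi(\bar Z)$ and $\phi(\bar Z-1/n)$, and $(\psi\circ\phi)'(x)=x+\frac18|x|^{2+\alpha}$ on $[-2,2]$. By Jensen's inequality,

$$\mathbb L_n=\frac1{2n^2}-\frac18\int_0^{1/n}\mathbb E|\bar Z-t|^{2+\alpha}\,dt\le\frac{\mathbb L}{n^2}-\frac18n^{-2-\alpha/2}.$$

So three continuous derivatives do not give the rate $n^{-5/2}$. Since $\omega(r)=O(r^\alpha)$, the term $n^{-2}\sigma_n$ has exactly the right order here.

**Tails** Take $\ell((x,y);\theta)=\frac12(y-x\theta)^2$ and $R_n(\theta)=\theta^2/(2n)$. Let $Y$ be a uniform sign independent of $X$, where $P(X\le t)=1/\log(e/t)$ for $0<t\le1$. For every such $t$,

$$\mathbb E(\hat\theta_n^0)^2=\mathbb E\Big(\sum_iX_i^2\Big)^{-1}\ge\frac1{nt^2\log^n(e/t)} .$$

Letting $t\to0$ shows that $\hat\theta_n^0$ has infinite expected risk, whereas $|\hat\theta_n^\lambda|\le n$. Thus $\mathbb L_n=-\infty$ for every $n$, although part (a) still applies.

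## 4 Related work and discussion

**Relationship to the original proof** Formula (2) is due to Liang et al. [8], and theirs is the only earlier derivation in this generality that we know of. Lemma 1 below replaces their expansions of inverse Hessians, their cubic expansion of the risk, and their enumeration of cross terms.

Their expansion of each separate risk also has a remainder of order $n^{-2}$ [8, equation (132)]. This is as large as the answer, so the two remainders have to cancel. Expanding from one estimator to the other removes the issue. The estimates in Appendix A.2 justify taking expectations, a step that is done formally in [8].

**Relationship to perturbation analysis** Viewing a penalized estimator as a Newton step from the unpenalized one is a standard idea. It underlies Firth's bias correction [3], and Spokoiny [11] gives sharp deterministic bounds for such steps. He also derives finite-sample risk bounds when the random part of the objective is linear in $\theta$ [10].

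Anderson and Philpott [1], Gotoh, Kim and Lim [4], and Lam and Wang [7] study the out-of-sample effect of perturbing the empirical minimizer. The last of these characterizes when the gain is at most of second order. We share this viewpoint, but use none of these results.

**Relationship to higher-order asymptotics** The expansion that produces $Q_n$ and $\mathcal B$ is classical [2, 9] and also appears in [8, Proposition 1]. We rederive it to keep the proof self-contained. Hartigan [5] makes higher-order risk comparisons between Bayes and maximum likelihood procedures, using a truncated Kullback–Leibler loss.

**Last remarks** Subtracting Taylor expansions taken from opposite ends of a segment is the familiar device behind the trapezoidal rule. Our contribution is to apply it to two different functions, $\dot{\mathcal L}$ and $\dot L_n$, whose zeros are the two ends. The resulting identity (11) is what makes the calculation short.

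## References

[1] E. Anderson and A. Philpott. Improving sample average approximation using distributional robustness. *INFORMS Journal on Optimization*, 4(1):90–124, 2022.

[2] D. R. Cox and E. J. Snell. A general definition of residuals. *Journal of the Royal Statistical Society, Series B*, 30:248–275, 1968.

[3] D. Firth. Bias reduction of maximum likelihood estimates. *Biometrika*, 80:27–38, 1993.

[4] J. Gotoh, M. J. Kim, and A. E. B. Lim. A data-driven approach to beating SAA out-of-sample. arXiv:2105.12342, 2021.

[5] J. A. Hartigan. The maximum likelihood prior. *Annals of Statistics*, 26(6):2083–2103, 1998.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312, 2026.

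[8] P. Liang, F. Bach, G. Bouchard, and M. I. Jordan. Asymptotically optimal regularization in smooth parametric models. Technical report, June 2010. Shorter version in *Advances in Neural Information Processing Systems 22*, pages 1132–1140, 2009.

[9] P. Rilstone, V. K. Srivastava, and A. Ullah. The second-order bias and mean squared error of nonlinear estimators. *Journal of Econometrics*, 75:369–395, 1996.

[10] V. Spokoiny. Estimation in high-dimensional SLS models: Finite sample expansions and sharp risk bounds. arXiv:2404.14227, 2024, revised 2026.

[11] V. Spokoiny. Sharp bounds in perturbed smooth optimization. arXiv:2505.02002, 2025, revised 2026.

## A Proof of Theorem 1

We first prove the formula for a single sample and then average it. Subdividing segments in $N$ shows that $\omega(tr)\le(1+t)\omega(r)$ for $t>0$. An invertible affine change of parameter leaves $D_n$, $\tilde D_n$, $\mathbb L$ and condition (1) unchanged, and alters $S_n,\Gamma_n,\kappa_n,\sigma_n,\tau_n$ by bounded factors. We may therefore assume $\theta_\infty=0$ and $\ddot{\mathcal L}=I$.

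Write

$$a=\hat\theta_n^0,\qquad\Delta=\hat\theta_n^\lambda-a,\qquad g=\dot L_n=U_n,\qquad w=a+g,\qquad T=\dddot{\mathcal L}.$$

We measure errors in terms of

$$\varepsilon=\max\big\{n^{-1/2},\,|g|,\,|\ddot L_n-I|,\,|\dddot L_n-T|,\,(S_n/n)^{1/2}\big\},\qquad\gamma=\varepsilon+\omega(2\varepsilon).$$

Constants, written $C$ or implied by $O(\cdot)$, depend on neither $n$ nor the sample.

### A.1 Risk difference for a single sample

**Lemma 1.** *If both estimators lie in $N$ and $\varepsilon\le\frac18$, then $w=O(\varepsilon^2)$ and*

$$D_n=\tfrac12|\dot R_n|^2-g^\top\ddot R_ng-2w^\top\dot R_n+g^\top\dot R_n+O(\varepsilon^4\gamma). \tag{6}$$

*Moreover, $w=Q_n+O(\varepsilon^2\gamma)$.*

*Proof.* By (1), the Hessians of $L_n$ and $L_n+R_n$ on $N$ are at least $(1-\frac14-\varepsilon-\varepsilon^2)I\succeq\frac12I$. Their gradients vanish at $a$ and $a+\Delta$ respectively. Hence

$$|a|\le2|g|\le2\varepsilon,\qquad|\Delta|\le2|\dot R_n(a)|\le2\varepsilon^2 . \tag{7}$$

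In particular, the symmetric matrix $A=\ddot L_n(a)$ is $I+O(\varepsilon)$.

**The step** In the equation $\dot L_n(a+\Delta)=-\dot R_n(a+\Delta)$, expand the left side about $a$ and the right side about $0$. The first three derivatives of $R_n$ are bounded by $\varepsilon^2$, so

$$A\Delta=-\dot R_n-\ddot R_na+O(\varepsilon^4),\qquad\text{and hence}\qquad\Delta=-\dot R_n+O(\varepsilon^3). \tag{8}$$

**The gradient of the risk** On the segment from $0$ to $a$, the third derivatives of both $\mathcal L$ and $L_n$ are within $\gamma$ of $T$. Expand each gradient about its own zero, and evaluate it at the zero of the other:

$$\dot{\mathcal L}(a)=a+\tfrac12T[a^\otimes]+O(\varepsilon^2\gamma), \tag{9}$$

$$g=\dot L_n(0)=-Aa+\tfrac12T[a^\otimes]+O(\varepsilon^2\gamma). \tag{10}$$

Since $\gamma=O(1)$, equation (10) gives $w=(I-A)a+O(\varepsilon^2)=O(\varepsilon^2)$. Subtracting (10) from (9) eliminates $T$:

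$$\dot{\mathcal L}(a)=Aa+w+O(\varepsilon^2\gamma). \tag{11}$$

**Their product** The Hessian of $\mathcal L$ between the two estimators is $I+O(\varepsilon)$. Using (7), then (11), then (8), we get

$$\begin{aligned}
D_n&=\dot{\mathcal L}(a)^\top\Delta+\tfrac12|\Delta|^2+O(\varepsilon^5)\\
&=a^\top(A\Delta)+w^\top\Delta+\tfrac12|\Delta|^2+O(\varepsilon^4\gamma)\\
&=-a^\top\dot R_n-a^\top\ddot R_na-w^\top\dot R_n+\tfrac12|\dot R_n|^2+O(\varepsilon^4\gamma).
\end{aligned}$$

Substitute $a=w-g$. Since $a^\top\ddot R_na=g^\top\ddot R_ng+O(\varepsilon^5)$, this is (6).

For the last claim, insert $Aa=\ddot L_na+T[a^\otimes]+O(\varepsilon^2\gamma)$ into (10) to obtain

$$w=-(\ddot L_n-I)a-\tfrac12T[a^\otimes]+O(\varepsilon^2\gamma).$$

Replacing $a$ by $-g$ on the right costs $O(\varepsilon^3)$ and yields $Q_n$. $\square$

### A.2 Averaging over samples

We claim that on every sample,

$$|D_n-\tilde D_n|\le C\big(\varepsilon^4\gamma+n^{-1}\varepsilon^2\Gamma_n+(1+|D_n|)\mathbf 1_{F_n}\big), \tag{12}$$

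$$|w-Q_n|\le C\big(\varepsilon^2\gamma+(1+|a|)\mathbf 1_{F_n}\big). \tag{13}$$

When Lemma 1 applies, it contains (13). For (12), replace $\dot R_n,\ddot R_n,w$ in the first three terms of (6) by $\dot{\mathcal R}/n,\ddot{\mathcal R}/n,Q_n$. This gives (3), at a cost of $O(n^{-1}\varepsilon^2\Gamma_n+\varepsilon^4\gamma)$ because $n^{-1}\le\varepsilon^2$.

Otherwise, crude bounds suffice. By compact support, $g$ and $Q_n$ are bounded, so $|\tilde D_n|\le C(1+\varepsilon^2)$. Outside $F_n$, both $a$ and $D_n$ are bounded. It is therefore enough that each right side dominate a constant multiple of $1+\varepsilon^2$. Its first term does so when $\varepsilon>\frac18$, and its last term does so when $\varepsilon\le\frac18$ and $F_n$ occurs. This proves the claim.

Next, independence and $\mathbb E\dot\ell=0$ give the exact identities

$$\mathbb Eg=0,\qquad n\,\mathbb E g^\otimes=\mathcal I_{\ell\ell},\qquad n\,\mathbb E[(\ddot L_n-I)g]=\mathbb E[\ddot\ell\,\dot\ell].$$

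Thus $n\,\mathbb EQ_n=\mathcal B$. Comparing (3) with (2) term by term gives $n^2\,\mathbb E\tilde D_n=\mathbb L+O(\kappa_n)$.

Finally, put $\xi=\sqrt n\,\varepsilon\ge1$. The inequality for $\omega$ gives $\gamma\le3\xi\sigma_n$, so

$$\varepsilon^4\gamma\le3n^{-2}\sigma_n\xi^5,\qquad n^{-1}\varepsilon^2\Gamma_n=n^{-2}\xi^2\Gamma_n,\qquad\varepsilon^2\gamma\le3n^{-1}\sigma_n\xi^3. \tag{14}$$

Hoeffding's inequality [6] states that an average $\bar W$ of $n$ independent centered variables in $[-c,c]$ satisfies $P(|\bar W|>t)\le2e^{-nt^2/(2c^2)}$. Applied entrywise, it shows that every moment of $\sqrt n|g|$, $\sqrt n|\ddot L_n-I|$ and $\sqrt n|\dddot L_n-T|$ is bounded in $n$.

Since $S_n=O_p(1)$, it follows that $\xi=O_p(1)$. As $P(F_n)\to0$, (12) and (14) prove part (a).

Under the hypotheses of (b), the same moment bounds give $\mathbb E\xi^5=O(1)$. Take expectations in (12), using (14) and $\mathbb E[\xi^2\Gamma_n]\le\|\xi^2\|_2\|\Gamma_n\|_2$. This proves (4). Since $\mathbb Ew=\mathbb Ea$, taking expectations in (13) gives

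$$|n\,\mathbb Ea-\mathcal B|\le C(\sigma_n+n\tau_n)\to0 .$$

Also, $\Gamma_n\le2S_n+C$ is bounded in $L^{5/2}$ and tends to zero in probability, so $\|\Gamma_n\|_2\to0$. The stated rates follow because $\sigma_n=O(n^{-1/2})$ when $\dddot\ell$ is Lipschitz. $\square$

## B Proof of Proposition 1

The integrand defining $\tau_n$ is bounded, so it suffices to show that $P(F_n)=O(n^{-5/2})$. By compactness and uniqueness of the minimizer, there is $c>0$ with $\mathcal L\ge\mathcal L(\theta_\infty)+9c$ on $K\setminus N$. Suppose that

$$\sup_K|L_n-\mathcal L|\le3c\qquad\text{and}\qquad\sup_K|R_n|\le c .$$

Both objectives are then within $4c$ of $\mathcal L$ on $K$. Both estimators therefore have risk at most $\mathcal L(\theta_\infty)+8c$ and lie in $N$.

By uniform continuity, there are finitely many points $\theta_j\in K$ such that each $\theta\in K$ satisfies $\sup_z|\ell(z;\theta)-\ell(z;\theta_j)|\le c$ for some $j$. The first condition can thus fail only if $|L_n(\theta_j)-\mathcal L(\theta_j)|>c$ for some $j$, which has exponentially small probability by Hoeffding's inequality. The second fails with probability $O(n^{-5/2})$ by Markov's inequality. $\square$
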